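# Weighted Poisson Models with an Unknown Visibility Mechanism: Exact Identification, Minimax Estimation and Adaptive Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Summary

A weighted Poisson distribution can be interpreted only if its Poisson mean $\mu$ is separated from its weight function, which represents the recording mechanism. We make this separation from one sample, with no parametric form for the weight. The assumption is that a group is recorded as soon as one of its members is noticed, and that visibility varies arbitrarily between groups, independently of their size. The first $N$ cells then determine $\mu$ up to the sharp factor $\cos^2(\pi/2N)$. For $\mu$ in a compact subinterval of $(0,\infty)$, the minimax mean absolute error for $\log\mu$ is asymptotically $(\pi^2/8)(\log\log n/\log n)^2$, and an explicit estimator attains it. The order of the minimax risk is also found uniformly in the sample size and in the scale of $\mu\ge1$. Finally, a single confidence interval is valid for all these mechanisms and is optimal at each of them, up to a factor $\log^3n$ in the sample size. Its length has the optimal order $n^{-1/4}$ when visibility takes finitely many values, and is governed by a Christoffel function when visibility has a density.

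*Key words:* ascertainment bias; Chebyshev polynomial; count data; honest confidence interval; recording mechanism; weighted Poisson distribution.

## 1. Introduction

Counts of insects on a host plant, of animals in a herd or of affected children in a family reach the statistician through a recording mechanism. Large groups are more easily found than small ones, and the chance of noticing an individual changes from one group to another. Following Fisher (1934) and Rao (1965), such data are described by a *weighted Poisson distribution* (WPD)
$$f(x)=p(x;\mu)\,\omega(x),\qquad x\in\mathbb N, \tag{1}$$
where $p(x;\mu)=e^{-\mu}\mu^x/x!$ and $\omega$ is the normalized weight function; see also Patil & Rao (1978) and Kokonendji *et al.* (2008).

In a study of the spiraling whitefly, Senga Kiessé & Mizère (2013) compare two uses of (1). A parametric weight gives interpretable parameters, provided that it is correct. The kernel method of Kokonendji *et al.* (2009), built on Hjort & Glad (1995), leaves the weight free and fits any count distribution. However, it replaces $\mu$ by the sample mean, so that it estimates the recording mechanism only up to an unknown geometric factor. The study finds the first approach more meaningful and the second more flexible. We ask whether the true $\mu$ and the true $\omega$ can be learned without specifying the weight.

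Some structure is needed, and monotonicity is not enough for a uniform guarantee. For any $\mu<\nu$, the bounded nondecreasing weight $(\nu/\mu)^{\min(x,N)}$ brings the Poisson law of mean $\mu$ arbitrarily close to that of mean $\nu$ as $N$ grows. The structure used here is suggested by the model $WPD_2$ of Senga Kiessé & Mizère (2013). Its weight, $1+x/(\lambda+1)$ for $x\geq1$, mixes the two extreme mechanisms, in which individuals are perfectly visible or almost invisible. We allow every mixture of these and of all the intermediate mechanisms. For this class we obtain the exact identification bound, the exact minimax risk, and confidence intervals that adapt to the mechanism.

The closest earlier work is that of Sun & Woodroofe (1997), who prove consistency for a parametric law sampled with an unknown nondecreasing weight. Ma *et al.* (2024) obtain logarithmic minimax rates for a Gaussian mean when the selection probabilities are bounded below. Here no lower bound is placed on the probability of recording. Arbitrary heterogeneity of detection is mostly known for negative results about population size (Link 2003; Mao & Lindsay 2007). The Poisson mean turns out to behave differently. To our knowledge, neither its identification bounds nor its rates of estimation were known in this model.

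Several tools are borrowed. Chebyshev polynomials and moment matching are used for Poisson mixtures by Wu & Yang (2019), and the underlying duality is developed by Polyanskiy & Wu (2019). Lemma 1 relates our problem to endpoint estimation under noise, studied for additive errors by Goldenshluger & Tsybakov (2004). The exponent $1/4$ has the same origin as in overfitted mixtures (Chen 1995). We follow Cai *et al.* (2013) in judging an honest interval at each individual distribution.

Section 2 presents the model and the results. Section 3 applies them to the whitefly models and to Fisher's sibship problem, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Weighted Poisson distributions with unknown visibility

### 2.1. Model and identification

Let a group have a Poisson number of members and, independently, a visibility $D\in(0,1]$. Given $D$, each member is noticed independently with probability $D$. If at least one member is noticed, the whole group is counted. The weight is then
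$$\omega(x)\propto1-\mathrm E(1-D)^x. \tag{2}$$
To include the limiting cases, let $\mathcal F_\mu$ be the set of probability mass functions (p.m.f.) of the form (1) with
$$\omega(x)=\int_{[0,1]}\frac{1-(1-s)^x}{s}\,G(ds), \tag{3}$$
where $G$ is a finite positive measure and the integrand equals $x$ at $s=0$. Thus $f(0)=0$, and (2) corresponds to $G(ds)\propto s\Pr(D\in ds)$.

**Examples.**

- A point mass at 1 gives the zero-truncated Poisson law $P_0(\mu)$, and a point mass at 0 gives the size-biased law.
- Masses at 0 and 1 give $WPD_2(\mu,\lambda)$. This is also the law of the nonzero observations in its zero-modified version.
- A single interior mass gives the models of Fisher (1934) and Cook & Martin (1974).
- Every nonzero Bernstein function, restricted to $x\ge1$, has the form (3). One example is $(x+a)^\gamma$ with $a\ge0$ and $0<\gamma\le1$.

The whole p.m.f. determines $\mu$ as the limit of $(x+1)f(x+1)/f(x)$. A sample, however, informs us only about the first few cells. Our first result says exactly what they can guarantee.

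**Theorem 1.** *Let $N\ge2$ and $0<\mu<\nu$. There exist $f\in\mathcal F_\mu$ and $g\in\mathcal F_\nu$ that are proportional on $\{1,\dots,N\}$ if and only if*
$$\frac\mu\nu\ \ge\ \cos^2\frac{\pi}{2N}.$$

### 2.2. Semiparametric estimation

Let $X_1,\dots,X_n$ be independent with p.m.f. $f\in\mathcal F_\mu$, and let $f_n$ be their empirical p.m.f. Except in Theorem 3, $\mu$ lies in a known interval $J=[\mu_0,\mu_1]$ with $0<\mu_0<\mu_1<\infty$.

#### 2.2.1. Estimator

Put
$$M_n=\max\{m:m!\le n\}\sim\frac{\log n}{\log\log n},\qquad N=N_n=\max\Big\{2,\big\lfloor M_n\big(1-(\log M_n)^{-1/2}\big)\big\rfloor\Big\}.$$
Let $T_N$ be the Chebyshev polynomial of degree $N$, and write $T_N(2t-1)=\sum_x\tau_xt^x$, with $\tau_x=0$ for $x>N$. Define
$$\widehat\Psi(z)=\frac1n\sum_{i=1}^n\tau_{X_i}\,X_i!\,z^{-X_i}.$$
Let $\widehat z$ be the smallest $z\in[\mu_0,2\mu_1]$ with $\widehat\Psi(z)\le N^{-3}$, or $2\mu_1$ if there is none. The estimators are
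$$\widehat\mu=\widehat z\,\cos\frac{\pi}{2N},\qquad\widehat\omega(x)=\frac{f_n(x)}{p(x;\widehat\mu)}. \tag{4}$$

#### 2.2.2. Minimax properties

**Theorem 2.** *As $n\to\infty$,*
$$\inf_{\widetilde\mu}\ \sup_{\mu\in J,\ f\in\mathcal F_\mu}\mathrm E_f\Big|\log\frac{\widetilde\mu}{\mu}\Big|\ \sim\ \frac{\pi^2}{8}\Big(\frac{\log\log n}{\log n}\Big)^2,$$
*where the infimum is over all estimators. The estimator $\widehat\mu$ attains this equivalent. Moreover, uniformly over the same model,*
$$\max_{1\le x\le N_n}|\widehat\omega(x)/\omega(x)-1|=O_P(1/M_n).$$

The next result is not asymptotic, and it allows the mean to be large.

**Theorem 3.** *Let $n\ge2$ and $\theta\ge1$. Let $m_*>0$ be the unique solution of*
$$m_*\{1+|\log(m_*/\theta)|\}=\log n.$$
*Then, up to absolute multiplicative constants,*
$$\inf_{\widetilde\mu}\ \sup_{\mu\in[\theta,2\theta],\ f\in\mathcal F_\mu}\mathrm E_f|\widetilde\mu-\mu|\ \asymp\ \sqrt{\frac\theta n}+\min\Big\{1,\ \frac1{m_*},\ \frac{\theta}{m_*^2}\Big\}.$$

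**Remark 1.** The bias of the sample mean lies between 0 and 1. When $n$ is at most a fixed power of $\theta$, the number $m_*$ is bounded, and the sample mean is already of optimal order. The quadratic decay seen in Theorem 2 begins at $n=e^\theta$.

### 2.3. Confidence intervals

These logarithmic rates describe the least favourable mechanisms. At other mechanisms much more can be achieved, with no loss of validity.

Fix $\alpha\in(0,1/3)$. A closed random interval is called *honest* if it contains $\mu$ with probability at least $1-\alpha$ for all $\mu\in J$ and $f\in\mathcal F_\mu$. Consider the weighted chi-squared distance
$$\Delta_n(g)=\sum_{x\ge1}\frac{\{f_n(x)-g(x)\}^2}{x(x+1)\,g(x)}.$$
A value $\nu\in J$ is *retained* if some $g\in\mathcal F_\nu$ satisfies $\Delta_n(g)\le1/(n\alpha)$. For each $\nu$ this is a convex feasibility problem. Let $I_n$ be the closed convex hull of the retained values.

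**Theorem 4.**

(i) *The interval $I_n$ is honest for every $n$. Uniformly over the samples for which it is nonempty,*
$$\log\frac{\max I_n}{\min I_n}\le\{1+o(1)\}\frac{\pi^2}{4M_n^2}.$$

(ii) *For every $\mu\in J$ and $f\in\mathcal F_\mu$ there is a nonrandom interval $K_n(f)$ such that $\Pr_f\{I_n\subset K_n(f)\}\ge1-\alpha$. Every honest interval based on $\lfloor n/\log^3n\rfloor$ observations contains $K_n(f)$ with probability at least $1-2\alpha-o(1)$ under $f$, uniformly in $f$.*

We now compute the optimal length. Say that *the optimal length at $f$ lies between $b_n$ and $a_n$* if, for all large $n$,

- $I_n$ has length at most $a_n$ with probability at least $1-\alpha$ under $f$, and
- every honest interval has length at least $b_n$ with probability at least $1-3\alpha$ under $f$.

For a visibility $D$, define
$$\rho_m=\min\Big\{\big(\mathrm E\,D^2r(D)^2\big)^{1/2}:\ r\text{ a polynomial},\ \deg r<m,\ r(0)=1\Big\}.$$
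Thus $\rho_m^2$ is the Christoffel function at 0 of the measure $s^2\Pr(D\in ds)$.

**Theorem 5.** *Fix $\mu$ in the interior of $J$ and $f\in\mathcal F_\mu$.*

(i) *If $G$ has finite support, the optimal length at $f$ lies between $c_1n^{-1/4}$ and $c_2n^{-1/4}$, where $c_1,c_2>0$ depend on $f$, $J$ and $\alpha$.*

(ii) *Suppose that (2) holds and that the law of $D$ has a nonzero absolutely continuous part. For every $\varepsilon\in(0,1)$, the optimal length at $f$ lies between*
$$(1-\varepsilon)\,\mu\,\rho_{\lceil(1+\varepsilon)M_n/2\rceil}\quad\text{and}\quad(1+\varepsilon)\,\mu\,\rho_{\lfloor(1-\varepsilon)M_n/2\rfloor}.$$

**Examples.** If $D$ has the beta law with parameters $a$ and $b$, the endpoint formula for Jacobi kernels (Szegő 1975, section 4.5) gives $\rho_m\sim\gamma_{a,b}\,m^{-a-2}$, where
$$\gamma_{a,b}^2=\frac{\Gamma(a+2)\Gamma(a+3)\Gamma(a+b)}{\Gamma(a)\Gamma(b)}.$$
The optimal length is then equivalent to $\mu\gamma_{a,b}(2/M_n)^{a+2}$. If $D$ is uniform on $[d_0,d_1]$ with $d_0>0$, the growth of Legendre polynomials outside their interval gives the optimal length
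$$\Big(\frac{\sqrt{d_1}-\sqrt{d_0}}{\sqrt{d_1}+\sqrt{d_0}}\Big)^{\{1/2+o(1)\}M_n}.$$
The same interval $I_n$ attains these lengths and the length $n^{-1/4}$, without knowing which case holds.

## 3. Applications

### 3.1. Models for the spiraling whitefly

The whitefly data are durations. For them, (3) is a nonparametric enlargement of the fitted weights, and visibility has no literal meaning.

**Longevity.** Senga Kiessé & Mizère (2013) obtain almost identical fits from $P_0(2.187)$ and $WPD_2(2.123,30)$. This is nearly the least favourable pair in the proof of Theorem 5(i), which confronts $P_0(\mu)$ with $WPD_2(\nu,\lambda)$ for $\lambda+1=\nu/(\mu-\nu)$. Here $\nu/(\mu-\nu)\approx33$. At $P_0(\mu)$, the length $n^{-1/4}$ is therefore already forced by this two-parameter family, with $\lambda$ real. Validity over all of (3) costs only a further constant factor.

**Development time.** The main biological parameter in that study is the minimum time $k$ in the translated models $PT$ and $WPD_3$. In both, $X-k$ has a constant or linear weight. The moment estimator of $k$ remains valid to within one day for a much larger class of weights.

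**Proposition 1.** *Let $X=k+Y$, where the law of $Y$ is any mixture of $p(\cdot\,;\mu)$ and an element of $\mathcal F_\mu$. Then*
$$k\le\mathrm EX-\mathrm{Var}X\le k+1.$$
*If $\overline X$ and $S^2$ are the mean and unbiased variance of $n\ge2$ observations, then $\mathrm E|\overline X-S^2-k|\le1+C(1+\mu)/\sqrt n$ for an absolute constant $C$.*

The reported moments give $\overline X-S^2=29.280-8.870=20.41$. The bias of this estimate lies between zero and one day, whichever of these weights is true.

### 3.2. Sibships

In Fisher's problem, the number of affected children in a sibship of size $N$ is binomial, and the family is recorded through its affected members. Theorem 1 involves only the products $\mu^x\omega(x)$. It therefore remains true when $1/x!$ is replaced by any positive coefficients on $\{1,\dots,N\}$, and in particular by $\binom Nx$, with $\mu$ the odds of being affected. It gives the exact limit on what sibships of size $N$ can reveal when the ascertainment probability varies arbitrarily between families (Table 1).

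**TABLE 1.** *Segregation ratios that give the same law of recorded counts as the ratio 1/4, for some pair of mechanisms (3).*

| Sibship size | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| Smallest ratio | 0.143 | 0.200 | 0.221 | 0.232 | 0.237 | 0.245 |
| Largest ratio | 0.400 | 0.308 | 0.281 | 0.269 | 0.263 | 0.255 |

## 4. Concluding remarks

Within the class (3), the Poisson mean and the recording mechanism keep their meaning when no parametric weight is chosen. The worst-case error is logarithmic in $n$, but honest intervals become much shorter when the true mechanism is simple.

The Poisson assumption and the form (3) are essential to these conclusions. The tuning of (4) is asymptotic and $I_n$ is conservative, so neither has been optimized for small samples. For mechanisms outside Theorem 5, we have the optimality statement of Theorem 4(ii) but no explicit length. Exact risks for base laws with geometric tails, such as the negative binomial, remain open.

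## Appendix A: Proofs

The letters $c$ and $C$ denote positive absolute constants. The letter $B$ denotes a constant that may depend on $J$ and $\alpha$, and also on $f$ in the proof of Theorem 5. Their values may change from line to line.

Write $d(f,g)$ for the total variation distance and $H^2(f,g)=\sum(\sqrt f-\sqrt g)^2$. The total variation distance $d_n$ between the laws of two samples of size $n$ is at most $\min\{nd(f,g),\sqrt nH(f,g)\}$. We use the usual two-point bounds. If a parameter has the values $a$ and $b$ at $f$ and $g$, every estimator has mean absolute error at least $|a-b|(1-d_n)/2$ at one of them. An honest interval contains both Poisson means with probability at least $1-2\alpha-d_n$ under $f$.

For a polynomial $P(t)=\sum_xa_xt^x$, put $L_fP=\sum_xa_x\,x!f(x)$. If $f\in\mathcal F_\mu$, then
$$L_fP=e^{-\mu}\int\frac{P(\mu)-P(\mu-\mu s)}{s}\,G(ds), \tag{A1}$$
where the integrand is $\mu P'(\mu)$ at $s=0$. In particular,
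$$L_fP\le0\quad\text{if }P\ge P(\mu)\text{ on }[0,\mu]. \tag{A2}$$
Conversely, any nonzero nonnegative combination of the functionals $P'(\mu)$ and $P(\mu)-P(t)$, $0\le t<\mu$, is a positive multiple of $L_f$ for some $f\in\mathcal F_\mu$.

For $x\ge1$ we have $\omega(1)\le\omega(x)\le x\omega(1)$. Summing against $p(x;\mu)$ gives
$$\mu^{-1}\le G([0,1])=\omega(1)\le(1-e^{-\mu})^{-1}.$$
Hence, for $\mu\in J$,
$$B^{-x}\le x!f(x)\le B^x,\qquad x\ge1. \tag{A3}$$

Let $\Pi_t$ be the standard exponential law conditioned on $[0,t]$, with $\Pi_0$ the point mass at 0.

**Lemma 1.** *The law of $X$ belongs to $\mathcal F_\mu$ if and only if $X-1$ is mixed Poisson with random mean $\mu-U$, where the law of $U$ is a mixture of the $\Pi_t$, $0\le t\le\mu$.*

**Proof.** For $x\ge1$ and $0<t\le\mu$,
$$\int_0^tp(x-1;\mu-u)e^{-u}\,du=p(x;\mu)\{1-(1-t/\mu)^x\}.$$
Also $p(x-1;\mu)=xp(x;\mu)/\mu$. Thus $\Pi_t$ corresponds to a point mass of $G$ at $t/\mu$, and the result follows by mixing. □

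The variable $U$ is stochastically smaller than a standard exponential variable. Therefore $\mu\le\mathrm EX\le\mu+1$ and $\mathrm{Var}X\le\mu+2$. Since $U\ge0$, we also have $\Pr(X>m)\le\mu^m/m!$. It follows that, if $f\in\mathcal F_\mu$ and $g\in\mathcal F_\nu$ are proportional on $\{1,\dots,m\}$, then
$$d(f,g)\le\max(\mu,\nu)^m/m!. \tag{A4}$$
For $\mu,\nu\in J$ and $m=\lceil(1+\varepsilon)M_n\rceil$, this bound is $o(1/n)$, because $n/m!\le M_n^{-(m-M_n-1)}$.

**Proof of Theorem 1.** *Necessity.* Put $T(t)=T_N(2t-1)$, $c_N=\cos^2(\pi/2N)$ and $\Psi_f(z)=L_f\{T(\cdot/z)\}$. We have $|T|\le1$ on $[0,1]$, $T(c_N)=-1$, $T(1)=1$, and $T'\ge1$ on $[1,\infty)$. We claim that every $f\in\mathcal F_\mu$ satisfies
$$\Psi_f(\mu/c_N)\le0,\qquad\Psi_f(z)\ge\frac{e^{-\mu}}{\mu}\min\Big(1,\frac\mu z-1\Big)\quad(0<z<\mu). \tag{A5}$$
The first inequality is (A2). For the second, put $y=\mu/z>1$. The integrand $\{T(y)-T(y-ys)\}/s$ in (A1) is at least 1 if $y-ys\ge1$. Otherwise it is at least $T(y)-1\ge y-1$. Since $G([0,1])\ge1/\mu$, the claim follows.

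If $f$ and $g$ are proportional on $\{1,\dots,N\}$, then $\Psi_g$ is a positive multiple of $\Psi_f$. Hence $\Psi_g(\mu/c_N)\le0$, and (A5) applied to $g$ gives $\mu/c_N\ge\nu$.

*Sufficiency.* Suppose that $\mu/\nu\ge c_N$. The points
$$t_j=\nu-(\nu-\mu)\frac{\sin^2(j\pi/2N)}{\sin^2(\pi/2N)},\qquad0\le j\le N,$$
decrease, with $t_0=\nu$, $t_1=\mu$ and $t_N\ge0$. Let $e_0=e_N=1/2$, and $e_j=1$ otherwise. If $\deg R<N$, then $R(t_j)$ is a cosine polynomial of degree less than $N$ in $j\pi/N$, so that $\sum_je_j(-1)^jR(t_j)=0$.

Apply this to $R(t)=\{P(t)-P(\mu)\}/(t-\mu)$, where $\deg P\le N$. With $\beta_j=e_j/|\mu-t_j|$ for $j\ne1$, we obtain
$$\beta_0\{P(\nu)-P(\mu)\}+\sum_{j\ge2\text{ even}}\beta_j\{P(\mu)-P(t_j)\}=P'(\mu)+\sum_{j\ge3\text{ odd}}\beta_j\{P(\mu)-P(t_j)\}.$$
The Chebyshev polynomial of $[t_N,t_0]$ has $P(t_j)=(-1)^j$ and $P'(\mu)=0$. Substituting it shows that $\beta_0=\sum_{j\ge2\text{ even}}\beta_j$. The identity therefore becomes
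$$\sum_{j\ge2\text{ even}}\beta_j\{P(\nu)-P(t_j)\}=P'(\mu)+\sum_{j\ge3\text{ odd}}\beta_j\{P(\mu)-P(t_j)\}.$$
The two sides are positive multiples of $L_gP$ and $L_fP$ for some $g\in\mathcal F_\nu$ and $f\in\mathcal F_\mu$. Taking $P(t)=t^x$ for $1\le x\le N$ completes the proof. □

**Proof of Theorem 2.** *Upper bound.* Let $\nu\in J$ and $g\in\mathcal F_\nu$. By (A3),
$$x!\,|f_n(x)-g(x)|\le B^x\{x!\,\Delta_n(g)\}^{1/2}. \tag{A6}$$
The coefficients of a polynomial $P$ of degree at most $m$ have absolute sum at most $B^m\max_{[0,\mu_0]}|P|$, as its Chebyshev expansion shows. Hence
$$|L_{f_n}P-L_gP|\le B^m\{m!\,\Delta_n(g)\}^{1/2}\max_{[0,\mu_0]}|P|. \tag{A7}$$
With this $B$ and $N=N_n$, put $\eta_n=B^N(N!M_n^3/n)^{1/2}$. Since $N!/n\le N^{-(M_n-N)}$ and $M_n-N\ge M_n/\sqrt{\log M_n}$ for large $n$,
$$A^{M_n}\eta_n\to0\quad\text{for every }A>0. \tag{A8}$$

Suppose that $\Delta_n(g)\le M_n^3/n$ and that $n$ is large. Then $|\widehat\Psi-\Psi_g|\le\eta_n\le N^{-3}$ on $[\mu_0,\infty)$. As $\nu/c_N\le2\mu_1$, the first part of (A5) gives $\widehat z\le\nu/c_N$ and $\Psi_g(\widehat z)\le2N^{-3}$. The second part then gives $\nu/\widehat z\le1+BN^{-3}$. We have proved that
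$$\Delta_n(g)\le\frac{M_n^3}n\quad\Longrightarrow\quad\Big|\log\frac{\widehat\mu}\nu\Big|\le-\log\cos\frac\pi{2N}+\frac B{N^3}=\{1+o(1)\}\frac{\pi^2}{8M_n^2}. \tag{A9}$$

For the true p.m.f., $\mathrm E\Delta_n(f)\le n^{-1}\sum_{x\geq1}1/\{x(x+1)\}=1/n$. So (A9) applies to $f$ outside an event of probability at most $M_n^{-3}$. Since $|\log(\widehat\mu/\mu)|\le B$ always, the risk bound follows.

Outside the same event, (A3), (A6) and (A8) give $f_n(x)/f(x)=1+o(1/M_n)$ uniformly in $1\le x\le N$. On this range, (A9) gives $p(x;\mu)/p(x;\widehat\mu)=1+O(1/M_n)$. This proves the assertion about $\widehat\omega$.

*Lower bound.* Take the pair of Theorem 1 for $m=\lceil(1+\varepsilon)M_n\rceil$ cells, with $\nu=\mu_1$ and $\mu=c_m\mu_1$. Both means lie in $J$ for large $n$, and $d_n\to0$ by (A4). The minimax risk is thus at least $\{1-o(1)\}\pi^2/(8m^2)$. Let $\varepsilon\to0$. □

For Theorem 3, put
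$$\varphi(m)=m\{1+|\log(m/\theta)|\},\qquad h(m)=\min(1/m,\theta/m^2).$$
The function $\varphi$ increases continuously and strictly from 0 to $\infty$, and
$$\varphi(Am)\ge\frac{A}{1+\log A}\,\varphi(m),\qquad A\ge1. \tag{A10}$$

**Lemma 2.** *Let $m\ge1$ be an integer and $\theta\ge1$. Consider pairs $f\in\mathcal F_\mu$ and $g\in\mathcal F_\nu$ with $\theta\le\mu<\nu\le2\theta$.*

(a) *If $\nu-\mu\ge Ch(m)$, then $d(f,g)\ge e^{-C\varphi(m)}$.*

(b) *There is a pair with $\nu-\mu\ge ch(m)$ and $d(f,g)\le e^{-\varphi(m)/4}$.*

**Proof.** Put $\delta=\nu-\mu$, and write the random mean in Lemma 1 as $\nu-V$. Then $V=U$ under $g$, and $V=\delta+U$ under $f$.

(a) By the Cauchy–Schwarz inequality, any statistic $\psi(X)$ satisfies
$$(\mathrm E_g\psi-\mathrm E_f\psi)^2\le2d(f,g)\,(\mathrm E_f\psi^2+\mathrm E_g\psi^2).$$
Since $\varphi(m)\ge m$, it suffices to find $\psi$ whose means differ by at least $m^{-2}$ and whose second moments are at most $e^{C\varphi(m)}$.

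Let $K=\min(\nu,16m)$ and $\sigma=K/m^2$, so that $m^{-2}\le\sigma\le16h(m)\le16$. If $\delta>K$, then $K=16m$, and the means of $X$ differ by at least 15. We can then take $\psi=X$, because $\theta\le e^{\varphi(1)}\le e^{\varphi(m)}$. Assume from now on that $\delta\le K$.

Define
$$q(u)=\frac{\sigma\{1-T_m(1-2u/K)\}}{2u},\qquad\text{so that}\qquad q(K\sin^2\vartheta)=\frac{\sin^2m\vartheta}{m^2\sin^2\vartheta}.$$
Thus $q\ge4/\pi^2$ on $[0,\sigma]$, and $0\le q(u)\le\sigma/u$ on $(0,K]$. The polynomial $q$ has degree $m-1$, all its zeros lie in $[0,K]$, and its leading coefficient has modulus $(4/K)^{m-1}m^{-2}$. Consequently
$$|q(z)|\le\{4(1+|z|/K)\}^{m-1}\quad(z\in\mathbb C),\qquad|q(u)|\le\frac\sigma ue^{4mu/K}\quad(u\ge K).$$
Since $K=16m$ whenever $K<\nu$, we have $q(u)^4e^{-u}\le(\sigma/u)^4$ on $(0,\nu]$.

Put $Q(u)=(C_1-u/\sigma)q(u)^4$. Choose the absolute constant $C_1$ so that $Q(u)e^{-u}\ge2$ on $[0,\sigma]$. For $\sigma<t\le\nu$,
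$$\int_0^tQ(u)e^{-u}\,du\ge2\sigma-\int_\sigma^\infty(\sigma/u)^3du\ge\sigma.$$
Hence $\int Q\,d\Pi_t\ge m^{-2}$ for every $t\in[0,\nu]$, and so $\mathrm E_gQ(V)\ge m^{-2}$. On the other hand, $\mathrm E_fQ(V)\le0$ as soon as $\delta\ge16C_1h(m)$.

Obtain $\psi(X)$ from the polynomial $Q(\nu-y)$ by replacing each power $y^j$ with the falling factorial of $X-1$ of order $j$. Then $\mathrm E(\psi\mid V)=Q(V)$, so the two means differ by at least $m^{-2}$. Parseval's identity for Charlier polynomials gives
$$\mathrm E(\psi^2\mid V)=\sum_{j\le4m}\frac{(\nu-V)^j}{j!}\,Q^{(j)}(V)^2.$$
We have $|Q(z)|\le C^m(1+|z|/K)^{4m}$. Cauchy's estimate on a circle of radius $K$ gives $|Q^{(j)}(V)|\le j!K^{-j}C^m(2+V/K)^{4m}$. Using $j!\le(4m)^j$, we get
$$\mathrm E(\psi^2\mid V)\le C^m(2+V/K)^{8m}(1+4m\nu/K^2)^{4m}.$$
The last factor is at most $e^{C\varphi(m)}$, because $m\nu/K^2\le\max(m/\theta,\theta/m)$. If $K=\nu$, then $V\le K$. If $K=16m$, then $V\le K+U$, so that $(2+V/K)^{8m}\le3^{8m}e^{U/6}$. In both cases the middle factor has expectation at most $C^m$. This proves (a).

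(b) Suppose first that $m>\theta e^{-3}$. Take the pair of Theorem 1 for $N=6000m$ cells, with $\nu=2\theta$ and $\mu=2\theta c_N$. Then $\delta\ge2\theta/N^2\ge ch(m)$. By (A4),
$$d(f,g)\le(2e\theta/N)^N\le(e^{-7}\theta/m)^m\le e^{-\varphi(m)}.$$

Suppose now that $m\le\theta e^{-3}$. Take $\nu=2\theta$ and $\delta=1/(324m)$. Let $\mathcal A$ be the set of mixtures of the $\Pi_t$ with $t\le m$. Let $\mathcal A'$ be the set of translates by $\delta$ of mixtures of the $\Pi_t$ with $t\le m-\delta$. These are possible laws of $V$ under $g$ and $f$, respectively. We claim that a member of $\mathcal A$ and a member of $\mathcal A'$ share their first $m$ moments.

The two sets of moment vectors are compact and convex. If they were disjoint, some polynomial $Q$ of degree at most $m$ would have positive mean throughout $\mathcal A$ and negative mean throughout $\mathcal A'$. The function $F(t)=\int_0^tQ(u)e^{-u}du$ would then satisfy $F\ge0$ on $[0,m]$ and $F\le F(\delta)$ on $[\delta,m]$. With $W=\max_{[0,m]}|F'|>0$, this gives $\max_{[0,m]}|F|\le\delta W$.

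In the definition of $F$, replace $e^{-u}$ by its Taylor polynomial of degree $8m-1$. The error of this polynomial on $[0,m]$ is at most $m^{8m}/(8m)!\le e^{-8m}$, and $|Q|\le e^mW$ there. We obtain a polynomial $\widetilde F$ of degree at most $9m$ such that, on $[0,m]$,
$$|\widetilde F'-F'|\le e^{-7m}W,\qquad|\widetilde F|\le(\delta+me^{-7m})W.$$
Markov's inequality states that $\max|P'|\le2(\deg P)^2m^{-1}\max|P|$ on $[0,m]$ (Borwein & Erdélyi 1995). It yields
$$1-e^{-7m}\le162m(\delta+me^{-7m})=\tfrac12+162m^2e^{-7m}.$$
This is false for every $m\ge1$, which proves the claim.

Let $\zeta$ be the difference of the two matching laws. Its moments vanish up to order $m$, and $|\int v^jd\zeta|\le m^j$. The identity $\sum_yp(y;\nu-v)p(y;\nu-v')/p(y;\nu)=e^{vv'/\nu}$ gives
$$4d(f,g)^2\le\sum_{y\geq0}\frac{\{f(y+1)-g(y+1)\}^2}{p(y;\nu)}=\sum_{j>m}\frac{(\int v^jd\zeta)^2}{j!\,\nu^j}\le\sum_{j>m}\Big(\frac{em}{2\theta}\Big)^j\le\Big(\frac{em}\theta\Big)^m.$$
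Since $\log(\theta/m)\ge3$, the last expression is at most $e^{-\varphi(m)/2}$. □

**Proof of Theorem 3.** Put $\overline m=\max(1,m_*)$. The second term of the asserted rate is $h(\overline m)$.

*Lower bound.* The size-biased laws with $\mu=\theta$ and $\nu=\theta+\sqrt{\theta/n}$ are Poisson laws translated by one. Their samples have Kullback–Leibler divergence at most 1, which gives the bound $c\sqrt{\theta/n}$. Next, apply Lemma 2(b) with $m=\lceil A\overline m\rceil$. By (A10), a large absolute constant $A$ makes $d(f,g)\le n^{-2}$, so that $d_n\le1/2$. This gives the bound $ch(\overline m)$.

*Upper bound.* Let $A$ again be a large absolute constant. If $m_*\le A$, use the sample mean, whose risk is at most $1+\{(2\theta+2)/n\}^{1/2}$.

Otherwise put $m=\lfloor m_*/A\rfloor\ge1$. By (A10), $A$ can be chosen so that the lower bound in Lemma 2(a) is at least $n^{-1/8}$, and so that $\theta\le e^{\varphi(m)}\le n^{1/8}$. Choose $\widetilde\mu\in[\theta,2\theta]$ and $\widetilde f\in\mathcal F_{\widetilde\mu}$ to minimize $d(f_n,\widetilde f)$ within $1/n$. By the Cauchy–Schwarz inequality,
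$$\Big(\sum_x\sqrt{f(x)}\Big)^2\le\mathrm E(\theta+X)^2\sum_{x\ge1}(\theta+x)^{-2}\le C\theta.$$
Hence $\mathrm Ed(\widetilde f,f)\le2\mathrm Ed(f_n,f)+1/n\le C\sqrt{\theta/n}$. Lemma 2(a) now gives
$$\mathrm E|\widetilde\mu-\mu|\le Ch(m)+\theta\Pr\{d(\widetilde f,f)\ge n^{-1/8}\}\le Ch(m_*)+Cn^{-3/16}.$$
The last term is absorbed, because $h(m_*)\ge m_*^{-2}\ge(\log n)^{-2}$. □

**Proof of Theorem 4.** The event $\mathcal E_n=\{\Delta_n(f)\le1/(n\alpha)\}$ has probability at least $1-\alpha$, since $\mathrm E\Delta_n(f)\le1/n$. On this event $\mu$ is retained. For large $n$, (A9) applies to every retained value. This proves (i).

Put $\ell=\lceil\log n\rceil$. On $\mathcal E_n$, let $\nu$ be retained through $g$. Use $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$ for $x\le\ell$, and the tail bound following Lemma 1 for $x>\ell$. This gives
$$H^2(f,g)\le\frac{4\ell(\ell+1)}{n\alpha}+\frac{2\mu_1^\ell}{\ell!}\le\frac{B\log^2n}n.$$
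Let $K_n(f)$ be the closed convex hull of those $\nu\in J$ for which some $g\in\mathcal F_\nu$ satisfies the last bound. Then $I_n\subset K_n(f)$ on $\mathcal E_n$.

An honest interval based on $\lfloor n/\log^3n\rfloor$ observations contains any given such $\nu$ with probability at least $1-\alpha-B/\sqrt{\log n}$ under $f$. Apply this to two such values, and let them tend monotonically to the endpoints of $K_n(f)$. This proves (ii). □

**Proof of Theorem 5(i).** We can write
$$L_fP=\sum_ja_j\{P(\mu)-P(t_j)\}+bP'(\mu),$$
with finitely many $a_j>0$ and $t_j\in[0,\mu)$, and with $b\ge0$. Put $a=\sum_ja_j$ and $q(t)=\prod_j(t-t_j)^2$.

*Upper bound.* On $\mathcal E_n$, let $\nu=\mu+\delta$ be retained through $g$. By Theorem 4(i), $\delta\to0$ uniformly.

- If $b=0$, take $P(t)=(\nu-t)^2q(t)$. Then $L_fP=a\,q(\mu)\delta^2$.
- If $b>0$, take $P(t)=(\nu-t)(t-\mu+\delta)^2q(t)$. Then $L_fP=b\,q(\mu)\delta^2+O(|\delta|^3)$.

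In both cases $L_gP\le0$ by (A2). The degree and coefficients of $P$ are bounded, so (A7), applied to $f$ and to $g$, gives $L_fP\le Bn^{-1/2}$. Hence $|\delta|\le Bn^{-1/4}$.

*Lower bound.* Let $\delta>0$ be small. If $b=0$, put $\nu=\mu-\delta$ and
$$L'P=\sum_ja_j\{P(\nu)-P(t_j)\}+a\delta P'(\nu).$$
If $b>0$, put $\nu=\mu+\delta$ and
$$L'P=\sum_ja_j\{P(\nu)-P(t_j)\}+\Big(\frac b{2\delta}-\frac a2\Big)\{P(\nu)-P(\mu-\delta)\}.$$
In both cases $L'$ is a positive multiple of $L_g$ for some $g\in\mathcal F_\nu$. Taylor's formula gives $|L'(t^x)-x!f(x)|\le B^x\delta^2$ for all $x\ge1$. The normalizing constant is therefore $1+O(\delta^2)$, and (A3) gives
$$H^2(f,g)\le\sum_{x\geq1}\frac{\{f(x)-g(x)\}^2}{f(x)}\le B\delta^4.$$
With $\delta=c_1n^{-1/4}$ and $c_1$ small, we get $d_n\le\alpha$. The two-point bound concludes the proof. □

The second part requires a lemma on orthogonal polynomials. Write $\|\cdot\|$ for the $L^2$ norm of a function of $D$.

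**Lemma 3.** *Let $D\in(0,1]$ have infinite support. Then $\rho_m\to0$. There are numbers $\kappa_m\to0$ with $\kappa_m/\rho_m\to\infty$ such that, uniformly over polynomials $r$ of degree less than $m$,*
$$\max_{[0,\kappa_m]}|r|\le\frac{\|Dr(D)\|}{\rho_m},\qquad\rho_m\|r(D)\|\le o(1)\,\|Dr(D)\|.$$

**Proof.** Taking $r(s)=(1-s)^{m-1}$ shows that $\rho_m\to0$. Let $q_0,q_1,\dots$ be the orthonormal polynomials for $s^2\Pr(D\in ds)$, so that $\rho_m^{-2}=\sum_{j<m}q_j(0)^2$. Let $\xi=\xi_m\in(0,1)$ be the smallest zero of $q_m$.

By interlacing, $\xi_m$ decreases with $m$, and all zeros of $q_j$, $j\le m$, are at least $\xi$. Hence $|q_j(s)|\le|q_j(0)|$ on $[0,2\xi]$. Expanding $r$ in the $q_j$ and using the Cauchy–Schwarz inequality gives the first bound on $[0,2\xi]$.

Now take $r_0(s)=q_m(s)/\{q_m(0)(1-s/\xi)\}$. Then $r_0(0)=1$ and $|r_0|\le1$ on $[0,2\xi]$. Orthogonality gives $\mathrm E\{D^2r_0(D)^2(1-D/\xi)\}=0$. Therefore
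$$\rho_m^2\le\mathrm E\{D^2r_0(D)^2\}=\mathrm E\{D^2r_0(D)^2(2-D/\xi)\}\le2\xi^2\Pr(D\le2\xi).$$
If $\xi_m\to0$, this shows that $\rho_m/\xi_m\to0$. Otherwise the same conclusion follows from $\rho_m\to0$.

Put $\kappa_m=(\rho_m\xi_m)^{1/2}$, which is at most $2\xi_m$ and has the required limits. Splitting at $\kappa_m$ gives
$$\rho_m^2\|r(D)\|^2\le\{\Pr(D\le\kappa_m)+\rho_m^2/\kappa_m^2\}\,\|Dr(D)\|^2.\qquad\square$$

**Proof of Theorem 5(ii).** *Upper bound.* Let $m=\lfloor(1-\varepsilon)M_n/2\rfloor$, so that $2m\le N_n$ for large $n$. On $\mathcal E_n$, let $\nu=\mu(1-\delta)$ be retained. For $P(t)=Q(1-t/\mu)$, the value $L_fP$ is a fixed positive multiple of $Q(0)-\mathrm EQ(D)$. Suppose that $\deg Q\le2m$, $Q(\delta)=0$ and $Q\ge0$ on $[\delta,1]$. Then (A2) and (A7) give
$$Q(0)-\mathrm EQ(D)\le B\eta_n\max_{[0,1]}|Q|. \tag{A11}$$

Let $r$ attain the minimum defining $\rho_m$. By Lemma 3, $\|r(D)\|\to0$. The law of $D$ dominates a positive multiple of Lebesgue measure on some set of positive measure bounded away from zero. By Chebyshev's inequality, $|r|\le B\rho_m$ on at least half of that set.

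The Remez inequality (Borwein & Erdélyi 1995) states that a polynomial of degree at most $m$, bounded by 1 on a subset of $[0,1]$ of measure $\gamma$, is bounded by $(4/\gamma)^m$ on $[0,1]$. Thus $\max_{[0,1]}|r|\le B^m\rho_m$. By (A8), the right side of (A11) is $o(\rho_m^2)$ for both of the following choices of $Q$.

The choice $Q(s)=(s-\delta)^2r(s)^2$ gives
$$\delta^2\le\{\rho_m+|\delta|\,\|r(D)\|\}^2+o(\rho_m^2),$$
so that $|\delta|\le\{1+o(1)\}\rho_m$. If $\delta<0$, the choice $Q(s)=(s-\delta)r(s)^2$ gives
$$|\delta|\le\rho_m\|r(D)\|+|\delta|\,\|r(D)\|^2+o(\rho_m^2),$$
so that $|\delta|=o(\rho_m)$. The length of $I_n$ is therefore at most $\{1+o(1)\}\mu\rho_m$ on $\mathcal E_n$.

*Lower bound.* Let $m=\lceil(1+\varepsilon)M_n/2\rceil$ and $\delta=(1-\varepsilon)\rho_m$. On polynomials of degree at most $2m-1$, define
$$\Lambda(R)=\mathrm E\{(D-\delta)R(D)\}+\delta R(0).$$
We use the solution of the truncated Hausdorff moment problem (Krein & Nudelman 1977, chapter III). It states that $\Lambda$ is represented by a positive measure on $[\delta,1]$ if it is nonnegative on $(s-\delta)r^2$ and on $(1-s)r^2$ whenever $\deg r<m$. We check both conditions for large $m$.

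First, Lemma 3 gives
$$\|(D-\delta)r(D)\|\ge\{1-o(1)\}\|Dr(D)\|\ge\{1-o(1)\}\rho_m|r(0)|\ge\delta|r(0)|.$$
Hence $\Lambda\{(s-\delta)r^2\}=\|(D-\delta)r(D)\|^2-\delta^2r(0)^2\ge0$.

Second, put $w(s)=(1-s)r(s)$ and $W=\max_{[0,2\delta]}|w|$. Since $2\delta\le\kappa_m$, Lemma 3 applied to $\{w(s)-w(0)\}/s$ gives $W\le3|w(0)|+2\|w(D)\|$. Also
$$\|w(D)\|\le W\Pr(D\le2\delta)^{1/2}+\big[\mathrm E\{w(D)^2;D>2\delta\}\big]^{1/2}.$$
Once $\Pr(D\le2\delta)\le1/16$, these two inequalities imply
$$W^2\le52\big[w(0)^2+\mathrm E\{w(D)^2;D>2\delta\}\big].$$
The function $(s-\delta)(1-s)r(s)^2$ is at least $\delta w(s)^2$ on $[2\delta,1]$, nonnegative on $[\delta,2\delta]$, and at least $-2\delta W^2$ on $[0,\delta]$. Therefore
$$\Lambda\{(1-s)r^2\}\ge\delta W^2\{1/52-2\Pr(D<\delta)\}\ge0.$$

So $\Lambda$ has a representing measure on $[\delta,1]$. For $1\le x\le2m$, apply it to
$$R_x(s)=\frac{(1-\delta)^x-(1-s)^x}{s-\delta}=(1-\delta)^{x-1}\,\frac{1-(1-s')^x}{s'},\qquad s'=\frac{s-\delta}{1-\delta}.$$
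The definition of $\Lambda$ gives $\Lambda(R_x)=1-\mathrm E(1-D)^x$. The representing measure shows that the same quantity is $(1-\delta)^x$ times a weight of the form (3). Hence some $g\in\mathcal F_{\mu(1-\delta)}$ is proportional to $f$ on $\{1,\dots,2m\}$.

Since $2m\ge(1+\varepsilon)M_n$, (A4) gives $d_n\to0$. Every honest interval thus contains both $\mu$ and $\mu(1-\delta)$ with probability at least $1-2\alpha-o(1)$. □

**Proof of Proposition 1.** By Lemma 1, $Y=Z+Y'$, where $Z$ is a Bernoulli variable independent of $U$ and, given $(Z,U)$, $Y'$ is Poisson with mean $\mu-ZU$. Hence
$$\mathrm EY-\mathrm{Var}Y=\mathrm EZ-\mathrm{Var}\{Z(1-U)\}\le1.$$
Since $\int_0^t\{(1-u)^2-1\}e^{-u}du=-t^2e^{-t}\le0$, we have $\mathrm E(1-U)^2\le1$. Thus $\mathrm{Var}\{Z(1-U)\}\le\mathrm EZ$, which proves the first assertion.

The same representation bounds the fourth central moment of $Y$ by $C(1+\mu)^2$. Therefore $\mathrm{Var}(\overline X-S^2)\le C(1+\mu)^2/n$, and the second assertion follows. □
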